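# Simplex Receptive Fields and the Optimal Shape of Energy-Constrained Multivariate Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Which tuning function lets a uniform population of Poisson neurons encode a multivariate stimulus most accurately, when both the peak rate and the population rate are bounded? Under the Minimum Mean Square Error (MMSE) criterion, this problem has been solved within the Gaussian family. We optimize over the shape itself. Consider unimodal tuning functions with arbitrary profiles and arbitrary convex contours that share a common aspect ratio. We prove that in every dimension $m\ge2$, the unique asymptotic optimum for long encoding times is to fire at the peak rate on a regular simplex and to be silent elsewhere. The proof rests on a sharp counterpart of the Cramér-Rao bound, in which total variation replaces Fisher information. Without the aspect condition, no fixed unimodal tuning improves on the simplex asymptotically by more than a factor of 4, and this factor tends to 1 as the dimension grows. For arbitrary encoding times, we determine the optimal MMSE over all unimodal tuning functions up to absolute constants. Gaussian tuning is strictly suboptimal at every encoding time.

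## 1 Introduction

A central aim of the theory of efficient coding is to derive tuning functions from the task they serve and the resources they consume. In a Bayesian formulation, one fixes a prior and limits on firing rates, and seeks the tuning with the smallest decoding error. Harel and Meir (2020), building on Yaeli and Meir (2010), posed this problem for a multivariate stimulus, with one bound on the rate of each neuron and another on the rate of the population. They solved it for Gaussian tuning, where the posterior is explicit, and proposed wider families for further study. Their two constraints bound the height and the integral of the tuning function, which makes it meaningful to ask which *shape* is best.

For scalar stimuli, there is good evidence that the answer is not a bell curve. MMSE calculations favor flat tuning in populations (Bethge et al., 2002) and binary tuning in single neurons at short times (Bethge et al., 2003). Maximizing mutual information leads to discrete firing levels (Nikitin et al., 2009; Shao et al., 2023).

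In several dimensions, the geometry of the receptive field is a further unknown. Work on this case has largely relied on Fisher information and on round or elliptical contours (Zhang and Sejnowski, 1999; Eurich and Wilke, 2000). Fisher information cannot select a shape, because it diverges whenever the tuning function develops a sharp edge. The theory of coarse coding relates the resolution of binary neurons to the surface area of their fields (Hinton et al., 1986; Eurich and Schwegler, 1997). However, stretching a field makes its surface area arbitrarily large while destroying the accuracy in one direction.

Sharp edges lead to non-regular estimation, with squared error of order $k^{-2}$ from $k$ observations (Ibragimov and Has'minskii, 1981). For linear measurements with uniform noise, Rangan and Goyal (2001) and Powell and Whitehouse (2016) give lower and upper bounds of this order. Closest to our setting, Marynych and Molchanov (2022) show that an intersection of random translates of a convex body converges, after rescaling, to a Poisson zero cell. By the projection inequality of Zhang (1991), simplices minimize the expected *volume* of that cell among bodies of given volume. This does not settle the question of squared error, since the cells are then simplices, which have a large second moment for their volume. We supply a sharp inequality for the *covariance* of the cell, and combine it with the reverse isoperimetric inequality of Ball (1991).

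**Main results:** *(i)* For long encoding times, binary tuning on a regular simplex is the unique optimum among unimodal tuning functions of fixed aspect, and we find the exact constant in its error (Theorem 2). *(ii)* The underlying lower bound is a sharp Cramér-Rao-type inequality in terms of total variation (Theorem 1). *(iii)* The optimal MMSE over all unimodal tuning functions is determined up to absolute constants, for every dimension, prior covariance, encoding time and pair of constraints (Theorem 3). *(iv)* Every Gaussian code is strictly outperformed, at all times, by a simplex code with the same firing rates (Corollary 1). *(v)* Elliptical contours, with any profile, lose a factor that grows linearly with the dimension.

## 2 Setting and notation

### 2.1 Encoding and decoding

The stimulus is $X\sim\mathcal N(\mu_0,\Sigma_0)$ in $\mathbb R^m$, and $\sigma^2>0$ is the smallest eigenvalue of $\Sigma_0$. We use the continuous population model of Harel and Meir (2020), with a general bounded tuning function $f\ge0$. Neurons with preferred stimulus $\theta$ fire with rate-density $f(X-\theta)$, so the population rate is $r=\int f\in(0,\infty)$.

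In time $T$ there are $N_T\sim\mathrm{Pois}(rT)$ spikes, with marks

$$\theta_i=X-\xi_i ,\tag{1}$$

where the $\xi_i$ have density $f/r$, and $X,N_T,\xi_1,\xi_2,\dots$ are independent. The MMSE is

$$\epsilon_T(f)=\mathbf E\,\big\|X-\mathbf E[X\mid N_T,\theta_1,\dots,\theta_{N_T}]\big\|^2 .$$

For a convex body $K$, we write $|K|$ for its volume and $\mathrm{Per}\,K$ for its surface area. The uniform distribution on $K$ has mean $c(K)$ and covariance $\mathrm{Cov}(K)$, and we put $w(K)=\mathrm{tr}\,\mathrm{Cov}(K)$. The Euclidean unit ball is $B$.

### 2.2 Unimodal tuning

We call $f$ *unimodal* if all the sets $\{f>s\}$ are convex. Let $h=\operatorname{ess\,sup}f$. For $0<s<h$, the closure $K_s$ of $\{f>s\}$ is a convex body, and $f=\int_0^h\mathbf 1_{K_s}\,ds$ almost everywhere.

The proportions of a convex body are described by its John ellipsoid, the inscribed ellipsoid of largest volume. We say that $f$ has *fixed aspect* if the John ellipsoids of all the $K_s$ are translates and dilates of one another. The common ellipsoid is arbitrary, and plays the role of the precision matrix of a Gaussian tuning function.

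This class contains every function $\varphi(\|x\|_K)$, where $\varphi$ is non-increasing and $\|\cdot\|_K$ is the gauge of a convex body, not necessarily symmetric. In particular, it contains all Gaussian tuning, all unimodal elliptical tuning, and all binary tuning on convex fields. The contours may also change shape from one level to another.

### 2.3 Energy constraints

The neuron-level and population-level constraints are

$$h\le\bar h,\qquad r\le\bar r.\tag{2}$$

Let $\mathcal U$ be the class of unimodal functions satisfying (2), and let $\mathcal A\subset\mathcal U$ consist of those with fixed aspect. We write

$$V=\bar r/\bar h,\qquad n=\bar rT$$

for the volume of a binary field that saturates both constraints, and for the expected number of spikes allowed.

Some restriction on shape is needed. If $f$ is supported on many tiny, widely separated balls, a single spike locates $X$ as accurately as desired. See Lenninger et al. (2023) for a comparison of single-peaked and periodic tuning in finite populations.

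## 3 Closed-form error of simplex tuning

Let $K$ be a simplex whose vertices $v_0,\dots,v_m$ sum to zero. Write its barycentric coordinates as $b_j(x)=\frac1{m+1}+\ell_j(x)$, with $\ell_j$ linear. All claims are proved in appendix A.

**Claim 1.** *Let $f=h\mathbf 1_K$ and condition on $N_T=k\ge1$. The error of the decoder $\hat X=\sum_j\big(\max_i\ell_j(\theta_i)\big)v_j$ is independent of $X$, with mean zero and covariance*

$$\frac{\sum_jv_jv_j^{\mathsf T}}{(mk+1)(mk+2)}.\tag{3}$$

The simplex spanned by the standard basis of $\mathbb R^{m+1}$ has volume $\sqrt{m+1}/m!$ and inradius $(m(m+1))^{-1/2}$. After centering, it satisfies $\sum_jv_jv_j^{\mathsf T}=I$ on its span. A regular simplex $\Delta$ of volume $V$ therefore has $\sum_jv_jv_j^{\mathsf T}=\kappa_mV^{2/m}I$, where

$$\kappa_m=\left(\frac{m!}{\sqrt{m+1}}\right)^{2/m}.\tag{4}$$

Using the prior mean when there are no spikes, we obtain

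$$\epsilon_T(\bar h\mathbf 1_\Delta)\le e^{-n}\,\mathrm{tr}\,\Sigma_0+\mathbf E\,\frac{m\kappa_mV^{2/m}\,\mathbf 1\{N_T\ge1\}}{(mN_T+1)(mN_T+2)}.\tag{5}$$

As $T\to\infty$, the right-hand side is asymptotic to $\kappa_mV^{2/m}/(mn^2)$.

**Corollary 1.** *For every Gaussian tuning function, there is a binary simplex tuning function with the same $h$ and $r$ whose MMSE is strictly smaller for all $T>0$ and all $\Sigma_0$.*

*Proof.* For $f(x)=he^{-x^{\mathsf T}Rx/2}$, the MMSE given $k$ spikes is $\mathrm{tr}(\Sigma_0^{-1}+kR)^{-1}$. Let $K$ be the image under $R^{-1/2}$ of a regular simplex of volume $(2\pi)^{m/2}$. Then $h\mathbf 1_K$ has the same rates as $f$, and (3) equals

$$\Gamma_k=\frac{2\pi\kappa_m}{(mk+1)(mk+2)}R^{-1}.$$

We have $\kappa_m\le(m+1)(m+2)/e^2$. This is immediate for $m=1$. For $m\ge2$, it follows from $m!\le e\sqrt m\,(m/e)^m$ and $m^2e^{2/m}\le m^2+2m+3$. Also, $(mk+1)(mk+2)\ge k(m+1)(m+2)$ for integers $k\ge1$. Since $2\pi<e^2$, it follows that $\Gamma_k\prec(kR)^{-1}$. The best affine function of $\hat X$ has error $\mathrm{tr}(\Sigma_0^{-1}+\Gamma_k^{-1})^{-1}$, which is strictly smaller than the Gaussian error for every $k\ge1$. ∎

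## 4 Lower bounds on estimation error

### 4.1 The consistent cell

A unimodal population is a superposition of binary populations, one for each level $s$. We may therefore attach a label $s_i$ to each spike, so that the pairs $(s_i,\xi_i)$ form a Poisson process of intensity $T\mathbf 1\{\xi\in K_s\}\,ds\,d\xi$. Revealing the labels can only lower the MMSE.

The stimuli consistent with the labeled spikes form the set $X+P$, where

$$P=\bigcap_{i\le N_T}(K_{s_i}-\xi_i).\tag{6}$$

We call $P$ the *cell*. If there are no spikes, we set $P=\mathbb R^m$ and $w(P)=\infty$.

**Claim 2.** *There is an absolute constant $c_0\ge1$ such that*

$$\epsilon_T(f)\ge e^{-rT}\,\mathrm{tr}\,\Sigma_0+\mathbf E\,\frac{\mathbf 1\{N_T\ge1\}}{w(P)^{-1}+c_0\sigma^{-2}}\ \ge\ \mathbf E\,\frac1{w(P)^{-1}+c_0\sigma^{-2}}.\tag{7}$$

The next claim limits the fluctuations in the size of the cell.

**Claim 3.** *Let $\xi_1,\dots,\xi_k$ be independent and uniform on convex bodies $L_1,\dots,L_k\subset\mathbb R^m$, and let $\rho=|\bigcap_i(L_i-\xi_i)|^{1/m}$. Then*

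$$\mathbf E\rho^2\le\frac{m+2}{m+1}(\mathbf E\rho)^2,\qquad \mathbf E\rho^m\le(2\,\mathbf E\rho)^m,\qquad \mathbf P\big(\rho\ge\tfrac12\mathbf E\rho\big)\ge\tfrac16 .$$

### 4.2 Facts from convex geometry

We use the following results, for which Schneider (2014) is a general reference.

*Surface area measures.* Let $S_K$ be the image of surface area on $\partial K$ under the outer unit normal. Call a finite measure $\nu$ on the unit sphere *balanced* if $\int u\,d\nu=0$, and *nondegenerate* if it is not concentrated on a great subsphere. By Minkowski's theorem, for $m\ge2$ the measures with both properties are exactly the measures $S_K$.

Let $H_C(u)=\max_{x\in C}\langle u,x\rangle$ and $S(K;C)=\int H_C\,dS_K$. This is $m$ times a mixed volume. It is translation invariant and monotone in each argument, and homogeneous of degree $m-1$ in $K$. Moreover, $S(K;K)=m|K|$ and $S(K;B)=\mathrm{Per}\,K$.

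*Inner parallel bodies.* Let $C$ be a convex body containing the origin, and let $K\ominus tC=\{\xi:\xi+tC\subset K\}$. Let $t_0$ be the largest $t$ for which this set is nonempty. Its volume is continuous in $t$, vanishes for $t\ge t_0$, and has derivative $-S(K\ominus tC;C)$ for $0<t<t_0$ (Schneider, 2014, section 7.5). The set contains a translate of $(1-t/t_0)K$ when $t<t_0$. Hence

$$(1-t/t_0)^{m-1}\,t\,S(K;C)\le|K|-|K\ominus tC|\le t\,S(K;C),\tag{8}$$

where the left inequality holds for $t<t_0$ and the right one for all $t>0$.

*Reverse isoperimetry.* Let $p_m$ be the surface area of a regular simplex of unit volume. By section 3, $p_m^2=m^3(m+1)/\kappa_m$. If the John ellipsoid of $K$ is a ball of radius $\varrho$, then $K$ lies in a ball of radius $m\varrho$, and

$$\varrho\ge\frac{m|K|^{1/m}}{p_m},\qquad \mathrm{Per}\,K\le\frac{m|K|}{\varrho}\le p_m|K|^{1-1/m}\tag{9}$$

(Ball, 1991). For such a body, $\mathrm{Per}\,K=p_m|K|^{1-1/m}$ holds only if $K$ is a regular simplex (Barthe, 1998). For centrally symmetric $K$, Ball's theorem allows $p_m$ to be replaced by $2m$.

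*Second moments.* We have

$$w(K)\ge\frac{m|K|^{2/m}}{2\pi e},\qquad w(K)\ge\frac{(\operatorname{diam}K)^2}{4m(m+2)}.\tag{10}$$

The first inequality is the maximum entropy property of the Gaussian. The second follows from Kannan et al. (1995, Theorem 4.1).

Finally, the nesting of the level sets provides a single body with which to compare all of them.

**Claim 4.** *For every unimodal $f$ and every $v>0$, there is a convex body $C$ of volume $v$ such that each $K_s$ either contains $C$ or is contained in $C$. Consequently,*

$$S(K_s;C)\le m\max(|K_s|,v).\tag{11}$$

### 4.3 Long encoding times

From here through section 5.1 we assume $m\ge2$. Define the *edge measure* of $f$ by

$$\nu_f=\int_0^hS_{K_s}\,ds.$$

It is balanced, and it is finite by (11). By the coarea formula, its mass $\|\nu_f\|$ is the total variation of $f$, which equals $\int\|\nabla f\|$ when $f$ is smooth.

Given a balanced measure $\nu$, let $\{(u_i,t_i)\}$ be a Poisson process on $\mathbb S^{m-1}\times(0,\infty)$ with intensity $\nu(du)\,dt$. Its zero cell is

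$$Z_\nu=\{x:\langle u_i,x\rangle\le t_i\text{ for all }i\}.$$

For compact convex $C$ containing the origin,

$$\mathbf P(C\subset Z_\nu)=\exp\Big(-\int H_C\,d\nu\Big).\tag{12}$$

If $\nu$ is degenerate, then $Z_\nu$ contains a line.

**Claim 5.** *Let $\nu$ be balanced and nondegenerate. Then $Z=Z_\nu$ is almost surely a polytope with the origin in its interior, and its diameter has finite moments of all orders. For every measurable $F\ge0$,*

$$\mathbf EF(Z)=\mathbf E\,\frac1{|Z|}\int_ZF(Z-x)\,dx.\tag{13}$$

*Moreover,*

$$\mathbf E|Z|^{2/m}\le\frac{m+2}{m+1}\big(\mathbf E|Z|^{1/m}\big)^2.\tag{14}$$

For such $\nu$, define the positive definite matrix $\mathcal E_\nu=\mathbf E\,\mathrm{Cov}(Z_\nu)$. It controls the error for long encoding times, even if the tuning is allowed to vary with $T$.

**Claim 6.** *Let $T_j\to\infty$, and let $f_j$ be unimodal with level sets $K_{j,s}$. Suppose that $\nu_{f_j}\to\nu$ weakly and that, for every $b>0$,*

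$$\int\mathbf 1\{\text{inradius of }K_{j,s}\le b/T_j\}\,\mathrm{Per}\,K_{j,s}\,ds\to0.\tag{15}$$

*Let $A_j$ be matrices of determinant 1. If $\nu$ is nondegenerate and $A_j\to A$, then*

$$\liminf_jT_j^2\,\epsilon_{T_j}(f_j\circ A_j^{-1})\ge\mathrm{tr}(A\mathcal E_\nu A^{\mathsf T}).$$

*If $\nu$ is degenerate or $\|A_j\|\to\infty$, the left-hand side is infinite.*

### 4.4 A Cramér-Rao bound for sharp edges

**Theorem 1.** *For every balanced nondegenerate $\nu$,*

$$\mathrm{tr}\,\mathcal E_\nu^{-1/2}\le\sqrt{\frac m{m+1}}\;\|\nu\|.\tag{16}$$

*Consequently, for every matrix $A$ of determinant 1,*

$$\mathrm{tr}(A\mathcal E_\nu A^{\mathsf T})\ge m(\det\mathcal E_\nu)^{1/m}\ge\frac{m^3}{(\mathrm{tr}\,\mathcal E_\nu^{-1/2})^2}\ge\frac{m^2(m+1)}{\|\nu\|^2}.\tag{17}$$

The proof considers one extra spike, fired by a neuron whose field has the stimulus exactly on its edge. Such a spike biases the decoder, but leaves the second moments of its error unchanged. An integration by parts shows that the bias cannot be small.

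*Proof.* Write $Z=Z_\nu$ and $\mathcal E=\mathcal E_\nu$. Given $Z$, let $U$ be uniform on $Z$. For a unit vector $u$ and an interior point $x$ of $Z$, put

$$Z_{u,x}=\{x'\in Z:\langle u,x'\rangle\le\langle u,x\rangle\}.$$

Define

$$e_u=U-c(Z_{u,U}),\qquad y(u)=\mathbf E\big[\,|Z_{u,U}|^{1/m}e_u\big].$$

*Step 1: integration by parts.* We show that

$$\int y(u)\,u^{\mathsf T}\,\nu(du)=\big(\mathbf E|Z|^{1/m}\big)\,I.\tag{18}$$

By the divergence theorem,

$$|Z|^{1/m}I=\sum_i|Z|^{1/m-1}\Big(\int_{Z\cap\{\langle u_i,x\rangle=t_i\}}(x-c(Z))\,d\mathcal H^{m-1}(x)\Big)u_i^{\mathsf T}.$$

We apply the Mecke formula (Schneider and Weil, 2008, section 3.2). It states that the expected sum over the points of a Poisson process is the integral, against the intensity, of the expected summand evaluated with that point added to the process. Adding $(u,t)$ replaces $Z$ by $Z\cap\{\langle u,\cdot\rangle\le t\}$. After integrating over $t>0$, we get

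$$\big(\mathbf E|Z|^{1/m}\big)I=\int\mathbf E[F_u(Z)]\,u^{\mathsf T}\nu(du),$$

where

$$F_u(Z)=\int_Z\mathbf 1\{\langle u,x\rangle>0\}\,|Z_{u,x}|^{1/m-1}\big(x-c(Z_{u,x})\big)\,dx.$$

Replacing $Z$ by $Z-x'$ amounts to replacing the indicator by $\mathbf 1\{\langle u,x\rangle>\langle u,x'\rangle\}$. The average of this indicator over $x'\in Z$ is $|Z_{u,x}|/|Z|$. Thus (13) gives $\mathbf EF_u(Z)=y(u)$, which proves (18). The same calculation with norms in place of vectors gives the finite bound $\|\nu\|\,\mathbf E[|Z|^{1/m}\operatorname{diam}Z]$, which justifies the interchanges.

*Step 2: the second moments are unchanged.* Fix $Z$ and $u$. Let $c_t$ be the centroid of $Z\cap\{\langle u,x\rangle\le t\}$, and put

$$Q(t)=\int_{Z\cap\{\langle u,x\rangle\le t\}}(x-c_t)(x-c_t)^{\mathsf T}dx.$$

When we differentiate, the terms involving $dc_t/dt$ vanish because $c_t$ is the centroid. Therefore

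$$Q'(t)=\int_{Z\cap\{\langle u,x\rangle=t\}}(x-c_t)(x-c_t)^{\mathsf T}\,d\mathcal H^{m-1}(x).$$

Integrating over $t$ and dividing by $|Z|$ gives $\mathbf E[e_ue_u^{\mathsf T}\mid Z]=\mathrm{Cov}(Z)$. This is a vector form of a variance identity from survival analysis (see Efron and Johnstone, 1990). Hence

$$\mathbf E[e_ue_u^{\mathsf T}]=\mathcal E\qquad\text{for every }u.\tag{19}$$

*Step 3: Cauchy-Schwarz.* Given $Z$, the ratio $|Z_{u,U}|/|Z|$ is uniform on $[0,1]$. By (19) and (14), every unit vector $a$ satisfies

$$\langle a,\mathcal E^{-1/2}y(u)\rangle^2\le\mathbf E|Z_{u,U}|^{2/m}=\frac m{m+2}\,\mathbf E|Z|^{2/m}\le\frac m{m+1}\big(\mathbf E|Z|^{1/m}\big)^2.$$

Multiply (18) by $\mathcal E^{-1/2}$, take the trace, and use this bound with $a=u$. This gives (16). The first two inequalities in (17) are the arithmetic-geometric mean inequality. ∎

For a fixed unimodal $f$, condition (15) holds by dominated convergence. Claim 6 and Theorem 1 therefore give

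$$\liminf_{T\to\infty}T^2\epsilon_T(f)\ge\frac{m^2(m+1)}{\|\nu_f\|^2}.\tag{20}$$

By (5), binary tuning on a regular simplex attains this bound. In particular, (16) is an equality when $\nu$ is uniform on the facet normals of a regular simplex.

## 5 Optimal encoding

### 5.1 The MMSE-optimal shape

**Theorem 2.** *Fix $m\ge2$, $\Sigma_0$, $\bar h$ and $\bar r$.*

*(a) The optimal error among tuning functions of fixed aspect satisfies*

$$\lim_{T\to\infty}\ n^2\inf_{f\in\mathcal A}\epsilon_T(f)=\epsilon_*:=\frac1m\left(\frac{m!}{\sqrt{m+1}}\cdot\frac{\bar r}{\bar h}\right)^{2/m}.\tag{21}$$

*The limit is attained by $\bar h\mathbf 1_\Delta$, where $\Delta$ is any regular simplex of volume $\bar r/\bar h$.*

*(b) Suppose that $T_j\to\infty$, $g_j\in\mathcal A$ and $(\bar rT_j)^2\epsilon_{T_j}(g_j)\to\epsilon_*$. Then there are regular simplices $\Delta_j$ of volume $\bar r/\bar h$ with $\|g_j-\bar h\mathbf 1_{\Delta_j}\|_{L^1}\to0$.*

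*(c) Every fixed $f\in\mathcal U$ satisfies*

$$\liminf_{T\to\infty}n^2\epsilon_T(f)\ge\gamma_m\epsilon_*,\qquad\gamma_m=\frac{(m-1)^{2-2/m}}{m^2}.$$

*Here $\gamma_m\ge1/4$, and $\gamma_m\to1$ as $m\to\infty$.*

*Proof.* (a) The upper bound is (5). For the lower bound, take any $T_j\to\infty$ and $g_j\in\mathcal A$. Write $g_j=f_j\circ A_j^{-1}$, where $\det A_j=1$ and the John ellipsoid of each level set $K_{j,s}$ of $f_j$ is a ball. By (9) and Hölder's inequality,

$$\|\nu_{f_j}\|\le p_m\int|K_{j,s}|^{1-1/m}ds\le p_m\bar h^{1/m}\bar r^{1-1/m}=p_m\bar rV^{-1/m}.\tag{22}$$

A level set with inradius at most $b/T_j$ lies in a ball of radius $mb/T_j$. The integral in (15) is therefore $O(T_j^{1-m})$, so (15) holds.

Every subsequence has a further subsequence along which $\nu_{f_j}\to\nu$, and either $A_j\to A$ or $\|A_j\|\to\infty$. Along it, Claim 6, (17) and (22) give

$$\liminf_j(\bar rT_j)^2\epsilon_{T_j}(g_j)\ge\frac{m^2(m+1)V^{2/m}}{p_m^2}=\frac{\kappa_mV^{2/m}}m=\epsilon_*.$$

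(b) It suffices to prove the assertion along a further subsequence of any subsequence as above. The limit is finite, so $\nu$ is nondegenerate and $A_j\to A$. All the inequalities in (17) must be equalities. The second one forces $\mathcal E_\nu$ to be a multiple of $I$, and the first then forces $A$ to be orthogonal. Both inequalities in (22) must also become equalities in the limit.

For $s\in(0,\bar h)$, put $a_j(s)=|K_{j,s}|/V$, with $a_j(s)=0$ above the peak of $f_j$. The mean of $a_j$ is at most 1, and the mean of $a_j^{1-1/m}$ tends to 1. For some $\eta_m>0$ and all $a\ge0$,

$$a^{1-1/m}\le1+\big(1-\tfrac1m\big)(a-1)-\eta_m\min\big(|a-1|,|a-1|^2\big).$$

It follows that $a_j\to1$ in $L^1(0,\bar h)$. The nonnegative deficit $p_m|K_{j,s}|^{1-1/m}-\mathrm{Per}\,K_{j,s}$ also tends to zero in $L^1$.

We can therefore choose level sets $L_j=K_{j,s_j}$ with $|L_j|\to V$ and $\mathrm{Per}\,L_j\to p_mV^{1-1/m}$. Since the level sets are nested,

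$$\|f_j-\bar h\mathbf 1_{L_j}\|_{L^1}\le\int_0^{\bar h}\big|Va_j(s)-|L_j|\big|\,ds\to0.$$

The John radii of the $L_j$ are bounded, so their diameters are bounded. After translating and passing to a subsequence, $L_j\to L$ in the Hausdorff metric. Volume, surface area and the John ellipsoid are continuous on convex bodies. Hence the equality case of (9) applies to $L$, and $L$ is a regular simplex of volume $V$. So is $AL=\lim A_jL_j$, which proves (b).

(c) Take $C$ from Claim 4 with $v=V/(m-1)$. Write $f=f_0\circ A^{-1}$, where $\det A=1$ and the John ellipsoid of $A^{-1}C$ is a ball, of radius $\varrho$. By (11), each level set $K$ of $f_0$ satisfies $\varrho\,\mathrm{Per}\,K\le m(|K|+v)$. Together with (9), this gives

$$\|\nu_{f_0}\|\le p_mv^{-1/m}(\bar r+\bar hv)=\gamma_m^{-1/2}\,p_m\bar rV^{-1/m}.$$

Now apply Claim 6 and (17). The quantity $-\frac12\log\gamma_m$ is the entropy of a Bernoulli$(1/m)$ variable, which gives the last two assertions. ∎

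The proof of (a) also bounds the cost of restricting the contours. If they are all ellipsoids, we may replace $p_m$ in (22) by $m|B|^{1/m}$. Thus elliptical tuning, whatever its profile, exceeds the optimal asymptotic error by a factor of at least

$$\frac{p_m^2}{m^2|B|^{2/m}}\sim\frac{em}{2\pi}.$$

For centrally symmetric contours of fixed aspect, the factor is at least $(p_m/2m)^2$, which tends to $e^2/4$.

### 5.2 Arbitrary encoding times

Every code incurs an error of at least $e^{-n}\mathrm{tr}\,\Sigma_0$, because there may be no spikes. The next theorem determines the remaining error, with no assumption on aspect.

**Theorem 3.** *There are absolute constants $c_-,c_+>0$ such that, for all $m\ge1$, $\Sigma_0$, $\bar h$, $\bar r$ and $T$,*

$$c_-\Psi\le\inf_{f\in\mathcal U}\epsilon_T(f)-e^{-n}\,\mathrm{tr}\,\Sigma_0\le c_+\Psi,\qquad\Psi=(1-e^{-n})\min\Big\{\sigma^2,\ \frac{mV^{2/m}}{(1+n)^2}\Big\}.\tag{23}$$

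*Proof.* We write $\lesssim$ and $\gtrsim$ for inequalities up to absolute constants.

*Upper bound.* Since $\kappa_m\le m^2$, the last term of (5) is at most $mV^{2/m}\,\mathbf E[N_T^{-2}\mathbf 1\{N_T\ge1\}]$. Using $k^{-2}\le6/((k+1)(k+2))$, we bound the expectation by

$$\min(1-e^{-n},6/n^2)\lesssim(1-e^{-n})/(1+n)^2.$$

For the other term in the minimum, let $m\ge2$. Use binary tuning on a box of volume $V$, with width $\delta$ along the $m-1$ leading principal axes of $\Sigma_0$. One spike determines those coordinates to within $\delta$. Letting $\delta\to0$ gives the error $e^{-n}\mathrm{tr}\,\Sigma_0+(1-e^{-n})\sigma^2$. For $m=1$, the prior mean already achieves this error.

*Lower bound.* Fix $f\in\mathcal U$, put $V_f=r/\bar h$, and condition on $N_T=k\ge1$. The labels are independent with density $|K_s|/r$ on $(0,h)$, so $\mathbf E|K_{s_i}|^{-1}\le1/V_f$.

Take $C$ from Claim 4 with $v=V_f/m$, and translate $f$ and $C$ together so that $0\in C$. Let $t=1/(4k)$. Given the labels,

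$$\mathbf P(tC\subset P\mid s_1,\dots,s_k)=\prod_i\frac{|K_{s_i}\ominus tC|}{|K_{s_i}|}.$$

If $C\subset K_{s_i}$, the $i$th factor is at least $(1-t)^m$. Otherwise, (8) and (11) show that it is at least $1-tV_f/|K_{s_i}|$. By Markov's inequality, $\sum_itV_f/|K_{s_i}|\le\frac12$ with probability at least $\frac12$. For such labels, the product is at least $\frac12(3/4)^m$, so $\rho=|P|^{1/m}$ satisfies

$$\mathbf E[\rho^m\mid s_1,\dots,s_k]\ge\Big(\frac{3t}4\Big)^m\frac{V_f}{2m}.$$

Since $(2m)^{1/m}\le2$, the second inequality of Claim 3 bounds the conditional mean of $\rho$ below by $3V_f^{1/m}/(64k)$. The third inequality then gives

$$\mathbf P\Big(\rho\ge\frac{V_f^{1/m}}{43k}\ \Big|\ N_T=k\Big)\ge\frac1{12}.$$

Put $a=rT\le n$. We have $\mathbf E[N_T\mid N_T\ge1]\le1+a$, so the event $1\le N_T\le2(1+a)$ has probability at least $(1-e^{-a})/2$. By (7) and (10),

$$\epsilon_T(f)-e^{-n}\mathrm{tr}\,\Sigma_0\gtrsim(e^{-a}-e^{-n})\sigma^2+(1-e^{-a})\min\Big\{\sigma^2,\frac{mV_f^{2/m}}{(1+a)^2}\Big\}.$$

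If $1-e^{-a}\le(1-e^{-n})/2$, the first term is at least $\Psi/2$. Otherwise $a\ge(1-e^{-n})/2\ge n/(2+2n)$, and

$$\frac{V_f^{1/m}}{1+a}\ge\frac an\cdot\frac{V^{1/m}}{1+a}\ge\frac{V^{1/m}}{3(1+n)}.$$

The second term is then at least $\Psi/18$. ∎

Thus two strategies suffice, up to an absolute constant. When $(1+n)\sigma\le\sqrt m\,V^{1/m}$, the population can abandon the principal component of least variance and encode the others very finely. Beyond this threshold, it can encode all components with regular simplex fields. For $m=2$, the first strategy is the one-dimensional code that Harel and Meir (2020) found numerically among Gaussian codes at short times.

### 5.3 Two-dimensional encoding

In the plane, the optimal field of fixed aspect is an equilateral triangle, and (21) reads

$$\inf_{f\in\mathcal A}\epsilon_T(f)\sim\frac1{\sqrt3\,\bar h\,\bar r\,T^2}.$$

The best Gaussian code has error asymptotic to $1/(\pi\bar hT)$. The population budget $\bar r$ does not affect that leading term, whereas for the triangle it matters as much as the peak rate. Elliptical contours with any profile lose a factor of at least $3\sqrt3/\pi\approx1.65$.

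The gain over Gaussian tuning appears with few spikes. Given $k$ spikes, and without use of the prior, isotropic Gaussian tuning has error $V/(\pi k)$. By (3), the triangle has error $2V/(\sqrt3(k+1)(2k+1))$. The ratio is about $1.65$ for one spike and $6.4$ for ten.

The aspect assumption cannot be dropped from Theorem 2(a). Appendix B constructs a unimodal function whose high and low contours are elongated in perpendicular directions, so that it imitates two one-dimensional populations. It lowers the constant from $1/\sqrt3\approx0.577$ to nearly $1/2$. By Theorems 2(c) and 3, such constructions can gain only a bounded factor.

## 6 Discussion

We have shown that bounds on the peak rate and the population rate select a tuning shape. Within the fixed-aspect class, and for long encoding times, the optimal tuning is binary and saturates both constraints. Its field is a regular simplex, whatever the prior covariance. The simplex is extremal in two separate inequalities. Its normals give the least error per unit of edge (Theorem 1), and in John position it has the most edge for a given volume (Ball, 1991). An asymptotically optimal decoder needs only $m+1$ running maxima.

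We have not found the exact minimizer at a finite encoding time, where Theorem 3 holds only up to constants. It need not be a simplex: given exactly one spike and a flat prior, a ball is best. The sharp constant over all unimodal tuning functions also remains open. The example in appendix B is not log-concave, and we do not know whether the simplex is exactly optimal among all log-concave functions.

As in Harel and Meir (2020), the model has independent Poisson firing, a dense population and no spontaneous activity. The last assumption matters here, because it lets a single spike exclude a region of stimulus space. Finding the optimal field in the presence of a baseline rate would be the next step toward a comparison with measured tuning.

## A Proofs

### A.1 Finite encoding times

**Proof of Claim 1.** Since $\sum_jv_j=0$, we have $X=\sum_j\ell_j(X)v_j$. By (1),

$$X-\hat X=\sum_j\beta_jv_j,\qquad\beta_j=\min_ib_j(\xi_i).$$

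For $a_j\ge0$ with $\sum_ja_j<1$, the set $\{x:b_j(x)\ge a_j\text{ for all }j\}$ is a copy of $K$ scaled by $1-\sum_ja_j$. Hence

$$\mathbf P(\beta_j>a_j\text{ for all }j)=\Big(1-\sum_ja_j\Big)_+^{mk}.$$

The $\beta_j$ therefore have equal means. Integrating the tail probabilities gives

$$\mathbf E\beta_i\beta_j=\frac{1+\delta_{ij}}{(mk+1)(mk+2)}.$$

Both assertions now follow from $\sum_jv_j=0$. ∎

**Proof of Claim 2.** The event $N_T=0$ contributes $e^{-rT}\mathrm{tr}\,\Sigma_0$. Otherwise, condition on $N_T$, the labels, and the differences $D_i=\xi_i-\xi_1=\theta_1-\theta_i$. Then $\xi_1$ is independent of $X$ and uniform on

$$L=\bigcap_i(K_{s_i}-D_i)=P+\xi_1.$$

The only remaining observation is $\theta_1=X-\xi_1$, so estimating $X$ is equivalent to estimating $\xi_1$ in Gaussian noise of covariance $\Sigma_0\succeq\sigma^2I$. The conditional error is therefore at least $\phi(\sigma^{-2})$, where

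$$\phi(t)=\mathbf E\,\mathrm{tr}\,M_t,\qquad M_t=\mathrm{Cov}(\xi_1\mid\sqrt t\,\xi_1+G),$$

and $G$ is standard Gaussian. Put $w=\phi(0)=w(P)$. We use three known facts:

- $\phi'(t)=-\mathbf E\,\mathrm{tr}\,M_t^2$ (Payaró and Palomar, 2009).
- $\mathbf E\|\xi_1-c(L)\|^4\le c_1w^2$ for an absolute constant $c_1\ge1$, by log-concavity (Borell, 1974).
- $M_t\preceq I/t$, because the posterior is a Gaussian of covariance $I/t$ restricted to a convex set (Brascamp and Lieb, 1976).

By the first two facts and Jensen's inequality, $-\phi'(t)\le\mathbf E(\mathrm{tr}\,M_t)^2\le c_1w^2$. For $t\le t_1=1/(2c_1w)$, this gives

$$\phi(t)\ge w(1-c_1wt)\ge(w^{-1}+2c_1t)^{-1}.$$

By the first and third facts, $t\phi(t)$ is non-decreasing. Thus $t\phi(t)\ge t_1w/2=1/(4c_1)$ for $t\ge t_1$. In both cases $\phi(t)\ge(w^{-1}+4c_1t)^{-1}$, which proves (7) with $c_0=4c_1$. ∎

**Proof of Claim 3.** For $k=1$, the variable $\rho$ is constant. For $k\ge2$, let $D=(\xi_i-\xi_1)_{i\ge2}$. Then $\rho$ is the function

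$$\rho(D)=\Big|L_1\cap\bigcap_{i\ge2}(L_i-D_i)\Big|^{1/m},$$

and the density of $D$ is proportional to $\rho(D)^m$. By the Brunn-Minkowski inequality, $\rho$ is concave on its compact convex support. By the same inequality, $\Lambda(t)=|\{D:\rho(D)>t\}|$ is log-concave on $(0,\infty)$.

For an integrable log-concave $\Lambda$, the function $q\mapsto\Gamma(q)^{-1}\int_0^\infty t^{q-1}\Lambda(t)\,dt$ is log-concave for $q\ge1$ (Borell, 1973). Since $\int\rho^q\,dD=q\int_0^\infty t^{q-1}\Lambda(t)\,dt$, the sequence

$$\alpha_p=\frac{\mathbf E\rho^p}{(m+p)!},\qquad p=0,1,2,\dots,$$

is log-concave. The inequality $\alpha_0\alpha_2\le\alpha_1^2$ is the first assertion. The inequality $\alpha_m/\alpha_0\le(\alpha_1/\alpha_0)^m$ gives

$$\mathbf E\rho^m\le(\mathbf E\rho)^m\prod_{j=1}^m\frac{m+j}{m+1}\le(2\,\mathbf E\rho)^m.$$

The third assertion follows from the first by the Paley-Zygmund inequality. ∎

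**Proof of Claim 4.** Let $L_+$ be the intersection of the level sets of volume greater than $v$, or $\mathbb R^m$ if there are none. Let $L_-$ be the closure of the union of the other level sets, or a single point of $L_+$ if there are none.

Since the level sets are nested, both sets are convex, $L_-$ is compact, $L_-\subset L_+$, and $|L_-|\le v\le|L_+|$. The volume of $(L_-+tB)\cap L_+$ is continuous in $t\ge0$ and takes the value $v$. Let $C$ be the corresponding set. Inequality (11) follows from the monotonicity of $S$. ∎

### A.2 The limiting cell

We give the closed convex sets containing the origin the Fell topology, under which they form a compact metrizable space (Schneider and Weil, 2008, chapter 12). Convergence of convex sets to a convex body in this topology is Hausdorff convergence. Volume and covariance are therefore continuous at convex bodies.

We use the following standard criterion. *Random sets $F_j$ in this space converge in distribution to $Z_\nu$ if*

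$$\mathbf P(C\subset F_j)\to\exp\Big(-\int H_C\,d\nu\Big)\tag{24}$$

*for every convex body $C$ with the origin in its interior.*

To check this, let $F$ be a subsequential limit, and let $0<\eta<1$. Containment of $C$ is preserved under limits. Conversely, if the limit contains $C$, then convexity forces the approximating sets eventually to contain $\eta C$. Along the subsequence, therefore,

$$\limsup\mathbf P(C\subset F_j)\le\mathbf P(C\subset F)\le\liminf\mathbf P(\eta C\subset F_j).$$

Letting $\eta\to1$ shows that $F$ satisfies (12). In particular, the origin is almost surely interior to $F$. The events $\{C\subset F\}$ are closed under finite intersections and generate the Borel $\sigma$-field on such sets, so $F$ has the law of $Z_\nu$.

**Proof of Claim 5.** Since $\nu$ is balanced and nondegenerate, every open hemisphere has positive measure. By compactness, there are $\eta>0$ and finitely many sets $W_l$ of positive measure such that, for each unit vector $x$, we have $\langle u,x\rangle\ge\eta$ throughout some $W_l$. Hence $Z$ lies in the ball of radius

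$$\eta^{-1}\max_l\min\{t_i:u_i\in W_l\},$$

and this radius has exponential tails. Only finitely many hyperplanes meet any ball, so $Z$ is a polytope with the origin in its interior.

Identity (13) is the usual stationarity property of a zero cell. We verify it because $\nu$ need not be even. Given $x\in Z$, the shifted points $(u_i,t_i-\langle u_i,x\rangle)$ form a Poisson process on $\{t>\langle u,-x\rangle_+\}$. This is the law of the original process given $-x\in Z$. The two conditioning events have the same probability, because $\nu$ is balanced. Therefore

$$\mathbf E\,\frac{F(Z-x)\mathbf 1\{x\in Z\}}{|Z|}=\mathbf E\,\frac{F(Z)\mathbf 1\{-x\in Z\}}{|Z|}.$$

Integrating over $x$ gives (13).

For (14), choose $K$ with $S_K=\nu$. Let $P_k=\bigcap_{i\le k}(K-\xi_i)$, with the $\xi_i$ independent and uniform on $K$, and put $F_k=kP_k/|K|$. By (8),

$$\mathbf P(C\subset F_k)=\Big(\frac{|K\ominus(|K|/k)C|}{|K|}\Big)^k\to e^{-S(K;C)}.$$

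By (24), $F_k\to Z$ in distribution, as in Marynych and Molchanov (2022). Hence $\rho_k=|F_k|^{1/m}\to|Z|^{1/m}$ in distribution.

Tightness and the third inequality of Claim 3 show that $\mathbf E\rho_k$ is bounded. By the first inequality, so is $\mathbf E\rho_k^2$. Thus $\mathbf E\rho_k\to\mathbf E|Z|^{1/m}$, and (14) follows from the first inequality and Fatou's lemma. ∎

**Proof of Claim 6.** Let $P_j$ be the cell of $f_j$ at time $T_j$. For a convex body $C\subset b_0B$ with the origin in its interior,

$$-\log\mathbf P(C\subset T_jP_j)=T_j\int\big(|K_{j,s}|-|K_{j,s}\ominus T_j^{-1}C|\big)\,ds.$$

By (8), this is at most $\int H_C\,d\nu_{f_j}$. For any $b>b_0$, (8) and (15) show that it is at least

$$(1-b_0/b)^{m-1}\int H_C\,d\nu_{f_j}-o(1).$$

Thus (24) holds, and $T_jP_j\to Z_\nu$ in distribution. By the Skorokhod representation, we may assume that the convergence is almost sure.

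Since $\det A_j=1$, the cell of $f_j\circ A_j^{-1}$ has the law of $A_jP_j$. By (7),

$$T_j^2\,\epsilon_{T_j}(f_j\circ A_j^{-1})\ge\mathbf E\,\frac1{w(A_jT_jP_j)^{-1}+c_0(\sigma T_j)^{-2}}.$$

If $\nu$ is nondegenerate and $A_j\to A$, then $w(A_jT_jP_j)\to\mathrm{tr}(A\,\mathrm{Cov}(Z_\nu)A^{\mathsf T})$.

In the other cases, the diameter of $A_jT_jP_j$ tends to infinity. Indeed, along subsequences with $\|A_j\|\to\infty$, this holds because $T_jP_j$ eventually contains a fixed ball. Along subsequences with bounded $A_j$, the inverses are also bounded, and $Z_\nu$ contains a line. By (10), $w(A_jT_jP_j)\to\infty$.

Fatou's lemma gives both conclusions. ∎

## B Unimodal tuning with varying aspect

Let $m=2$ and $\bar h=\bar r=1$, so that $\epsilon_*=1/\sqrt3$. Fix a small $p>0$, and put

$$a=\sqrt2,\qquad a'=(1-p)a,\qquad\delta=p/a',\qquad L=\frac{2(1-p)}{pa}.$$

Let $K$ be the triangle with vertices $(\pm a/2,0)$ and $(0,L)$, and let $J=[-a'/2,a'/2]\times[0,\delta]$. For $p<1/2$, the rectangle $J$ lies in $K$ at a positive distance from the two slanted sides. The function

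$$f=p\mathbf 1_K+(1-p)\mathbf 1_J$$

is unimodal, with $h=1$ and $r=1-p^2$. Its spikes are a superposition of independent processes on $K$ and on $J$. We estimate the two coordinates separately. Below, events of exponentially small probability in $T$ can be ignored, since both errors are bounded once a spike has occurred.

For the first coordinate, apply the decoder of Claim 1 for $K$ to all the spikes. Its error in this coordinate is $\frac a2(\beta_1-\beta_2)$, where $\beta_1,\beta_2$ belong to the two base vertices. These minima are attained near the slanted sides, so the spikes from $J$ affect them only with exponentially small probability. The process on $K$ has mean count $(1-p)T$. By (3), the mean square error is asymptotic to

$$\frac{a^2}{8(1-p)^2T^2}.$$

The second coordinates of the $\xi_i$ form a Poisson process with intensity between $a'T$ and $aT$ on $[0,\delta]$, and at most $paT$ above $\delta$. Let $z_1$ be its smallest point, and let $z_2$ be its largest point not exceeding $z_1+\delta$. The decoder can identify these two spikes from the differences between marks. Averaging the second coordinates of their marks and adding $\delta/2$ gives the error $(z_1+z_2-\delta)/2$.

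Given $z_1<\delta$, a point falls in $(\delta,\delta+z_1]$ with probability at most $paTz_1$, and the error is then at most $z_1$. This event contributes $O(p/T^2)$. Otherwise, $z_2$ is the last point $z_2'$ of $[0,\delta]$. The variables $Tz_1$ and $T(\delta-z_2')$ converge, with their moments, to independent exponential variables with rates in $[a',a]$. The mean square error of the second coordinate is therefore at most $\big(\frac1{2a^2}+O(p)+o(1)\big)T^{-2}$.

Adding the two coordinates gives

$$\limsup_{T\to\infty}T^2\epsilon_T(f)\le\frac{a^2}8+\frac1{2a^2}+O(p)=\frac12+O(p),$$

which is less than $1/\sqrt3$ for small $p$.
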